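# An Optimal Learner for Every Function of a Few Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of $d$ in the Statistical Query (SQ) complexity of robustly learning an arbitrary function of $k$ unknown degree-$r$ polynomials of $x\sim\mathcal N(0,I_d)$. We make no assumption on the link function, the polynomials, or the label noise.

For each integer $m$ we give a spectral algorithm, the same for all such problems, that uses $O(d^m)$ queries of tolerance $\tilde\Omega(d^{-m/2})$, or alternatively $\tilde O(d^r+d^{m/2})$ samples. We prove that no SQ algorithm with $2^{d^{o(1)}}$ queries of tolerance $d^{-(m+1)/2+\Omega(1)}$ can robustly guarantee a smaller error. Every model therefore has a *leap exponent*, defined by a moment condition, that exactly characterizes its complexity. Such characterizations were previously known for linear features.

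As applications, intersections of $k\ge2$ quadratic threshold functions are learnable from $\tilde O(d^k)$ samples, with a matching low-degree lower bound. Intersections of $k$ ellipsoids are learnable from $\tilde O(d^2)$ samples for every $k$. The hidden constants depend on $k,r,m$ and the accuracy through a compactness argument, and we do not bound them.

## 1 Introduction

We study the problem of learning a label that depends on a Gaussian vector $x\in\mathbb R^d$ through a few unknown polynomials,
$$y\approx g(q_1(x),\dots,q_k(x)),\qquad \deg q_i\le r .$$
For $r=1$ this is a multi-index model (MIM), and there is a general theory [DIKZ25, DIKR25, DLB25]. The learner conditions on the label and on the directions found so far, and looks for a new direction in the moments of order at most $m$. If it finds none, the remaining directions match $m$ Gaussian moments, and this yields an SQ lower bound.

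For nonlinear features, progress has come one model at a time. Several works treat particular links under nondegeneracy assumptions [NDL23, WNL24, FWNL25, TDPK26]. Diakonikolas, Kane, Ma, Ren and Tran [DKMRT26] recently handled arbitrary quadratics when $g$ is the indicator of an orthant. They learn intersections of $k$ degree-2 polynomial threshold functions (PTFs) in time $d^{O(k)}2^{O_k(\log^3(1/\epsilon))}$ and prove a $d^{\Omega(k)}$ SQ lower bound. Their proof uses both the degree and the orthant, and they ask which other links can be learned efficiently. We consider the full form of their question:

> *Given any link, any feature degree and any kind of noise, what is the best error achievable with a given power of $d$, and which algorithm achieves it?*

We show that one algorithm is optimal in all cases. Its only obstruction is the one known from MIMs: a linear subspace, of dimension independent of $d$, hidden by moment matching.

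### 1.1 Our Results and Technical Contributions

Fix $k,r\ge1$, a closed label set $\mathcal Y\subseteq[0,1]$, and a loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ that is 1-Lipschitz in each argument. Classification is the case $\mathcal Y=\{0,1\}$, $\ell(a,y)=|a-y|$. Let $\Delta$ be the space of distributions on $\mathcal Y$ with the Wasserstein-1 metric, and put $\ell(a,\lambda)=\mathbf E_{y\sim\lambda}\ell(a,y)$.

**Definition 1.1 (Instances and profiles).** An *instance* consists of polynomials $q=(q_1,\dots,q_k)$ on $\mathbb R^d$, of degree at most $r$ and Gaussian $L_2$ norm one, and a measurable map $\lambda:\mathbb R^d\to\Delta$. Examples are drawn as $x\sim\mathcal N(0,I_d)$, $y\sim\lambda(x)$. A hypothesis $h$ has error $\mathrm{err}(h)=\mathbf E\,\ell(h(x),y)$.

The *profile* $\Pi$ of the instance is the law of $(q(x),\lambda(x))$. Profiles are compared in Wasserstein-1 distance, for the sum metric on $\mathbb R^k\times\Delta$. The Bayes error is $\mathrm{opt}(\Pi)=\mathbf E\min_a\ell(a,\lambda(x))$.

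The profile records how the label relates to the feature values, and forgets how the features sit in $\mathbb R^d$. A deterministic or stochastic link is the condition $\lambda=g(q)$ on the profile. Unknown links, Massart noise and agnostic noise are also conditions on the profile.

**Definition 1.2 (Hidden instances).** An instance with a splitting $x=(z,w)$ of the coordinates is *$m$-hidden* if $y$ takes finitely many values and
$$\mathbf E[Q(w)\mid z,y]=\mathbf E[Q(w)]\quad\text{for every polynomial $Q$ of degree at most } m .$$
Its *floor* is the least error of a hypothesis that depends only on $z$. Let $\mathrm{val}_m(\Pi,\epsilon)$ be the supremum of the floors of the $m$-hidden instances, in any dimension, whose profile is at distance less than $\epsilon$ from $\Pi$.

Throughout, $O(\cdot)$ hides constants independent of $d$, and a tilde also hides powers of $\log d$.

**Theorem 1.3 (Main algorithmic result).** Let $m\ge1$ and $\epsilon>0$. Given any instance, in any dimension, with profile $\Pi$, Algorithm 1 with $s=\min\{r,m\}$ and a sufficiently large constant $T$ outputs $h$ with
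$$\mathrm{err}(h)\le \mathrm{val}_m(\Pi,\epsilon)+\epsilon .$$
The constant $T$ does not depend on the instance. The algorithm runs in time $O(d^{Cm})$ for a universal $C$. It can be implemented with $O(d^m)$ statistical queries of tolerance $\tilde\Omega(d^{-m/2})$, or with $\tilde O(d^{s}+d^{m/2})$ samples and success probability $0.99$.

**Theorem 1.4 (SQ lower bound).** Let $m\ge0$, $\epsilon>0$, $\kappa\in(0,1/2)$ and $R<\mathrm{val}_m(\Pi,\epsilon)$. There is $c>0$ such that the following holds for large $d$. Suppose an SQ algorithm achieves error at most $R$, with probability $2/3$, on every $d$-dimensional instance whose profile is within $\epsilon$ of $\Pi$. Then it makes more than $2^{d^c}$ queries or uses a tolerance below $d^{-(m+1)/2+\kappa}$.

The two theorems leave no gap in the exponent. Suppose that any SQ algorithm, tailored to the problem and computationally unbounded, guarantees error $R$ near $\Pi$ with polynomially many queries of tolerance $d^{-\alpha}$, where $\alpha\ge1/2$. Then Algorithm 1 with $m=\lfloor2\alpha\rfloor$ achieves $R+\epsilon$ on $\Pi$, with no smaller tolerance up to logarithms.

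In particular, we can say which models are learnable. A *model* is a set $\mathcal M$ of profiles. The *gap* of a hidden instance is its floor minus its Bayes error. The *leap exponent* $m^*(\mathcal M)$ is the least $m$ such that the gap tends to zero along every sequence of $m$-hidden instances whose profiles approach $\mathcal M$. It is $\infty$ if there is no such $m$.

**Corollary 1.5 (Characterization of learnable models).**

1. If $1\le m^*<\infty$, then for every $\epsilon>0$ there is $\eta>0$ such that Algorithm 1 with $m=m^*$ has error at most $\mathrm{opt}+\epsilon$ on all instances within $\eta$ of $\mathcal M$.
2. If $m<m^*$, there is $\epsilon_0>0$ such that, for all $\eta>0$ and $\kappa\in(0,1/2)$, achieving $\mathrm{opt}+\epsilon_0$ on those instances needs $2^{d^{\Omega(1)}}$ queries or tolerance below $d^{-(m+1)/2+\kappa}$.

So a model is robustly SQ learnable with an accuracy-independent exponent exactly when $m^*$ is finite, and the critical tolerance is then $d^{-m^*/2}$. We compute this exponent for the class of [DKMRT26].

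**Theorem 1.6 (Intersections).** Consider classification with $y=\mathbf 1\{q_1\ge0,\dots,q_k\ge0\}$.

1. The leap exponent is at most $kr$, with equality when $r$ is even.
2. If the $q_i$ are concave quadratics, it is at most $4$ for every $k$.

For $k\ge2$ quadratics, the critical tolerance is thus $d^{-k}$ and $\tilde O(d^k)$ samples suffice. Proposition 7.2 matches this sample exponent for low-degree tests. For convex constraints, such as ellipsoids, the $d^{\Omega(k)}$ barrier disappears.

**Remark 1.7.** Our results concern the dependence on $d$. The constant $T$ is not explicit, so we do not improve the dependence on $\epsilon$ in [DKMRT26]. The algorithm need not know this constant: letting $T$ grow slowly with $d$ costs a factor $d^{o(1)}$ and meets the guarantee for every $k$ and $\epsilon$ once $d$ is large. The lower bound applies to algorithms that tolerate an arbitrarily small constant perturbation of the profile.

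### 1.2 Technical Overview

**Why the linear argument breaks.** Conditioning a Gaussian on linear features leaves a Gaussian. Conditioning on polynomials does not. Moreover, a spectral method may return a complicated function of the true features, such as a sum of their products. If it then stops making progress, no subspace is available on which to base a lower bound.

**Weighted Gaussian coordinates.** For large $d$, the polynomial $(\|x\|^2-d)/\sqrt{2d}$ behaves like a new Gaussian coordinate, independent of every linear function. We regard it as a coordinate of *weight* 2. Along any sequence of instances there is a limit space with a complete system of such coordinates, in which the Hermite degree becomes the weighted degree. In that space every model is a MIM in countably many variables.

**The algorithm finds a set of coordinates.** In each round, the algorithm weights the Hermite tensors by bounded functions of the label and the current features. It unfolds them into matrices and adds the top singular vectors as new features. Some of the weights ignore the label, and these break the current features into their constituents. We show that the features found over all rounds generate the same $\sigma$-algebra as a set of coordinates $v$. The other coordinates $u$ are then Gaussian given $v$, and the relevant ones match moments up to weight $m$ given $(v,y)$.

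**From failure to hardness.** We replace each found coordinate by an ordinary Gaussian variable. We replace each missed coordinate of weight $j$ by a normalized sum of degree-$j$ Hermite polynomials of fresh variables. The features keep degree at most $r$, and weighted moment matching becomes approximate ordinary moment matching. A dimension-free correction makes it exact. Whatever the algorithm misses thus produces a hidden instance with almost the same profile.

**Extensions and open problems.** It would be useful to have explicit bounds on $T$, to treat other marginals, and to characterize models for which no perturbation is allowed.

### 1.3 Related Work

**Multi-index models.** Iterated conditional moments and the corresponding lower bounds are due to [DIKZ25, DIKR25, DLB25], building on [DKS17]. For a fixed link and linear features, [DLB25] obtain the sample exponent $\max\{1,m^*/2\}$. Our estimator adapts their spectral U-statistic. Spherical harmonics were used for SQ bounds in [JKMS25, LM26]. The fact that SQ tolerance can overstate the number of samples needed was observed for tensor PCA in [DH21].

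**Nonlinear features.** Polynomial regression [KOS08] applies broadly, but its exponent grows with $1/\epsilon$. The works [NDL23, WNL24, FWNL25, DPZK25, TDPK26] study structured hierarchical targets, and [DPZK25] propose a compositional information exponent. The certificate in Section 6 uses the boundary integration by parts of [DKMRT26]. The form of our result, in which the failure of one algorithm is turned into a hard instance, is inspired by Raghavendra's theorem on constraint satisfaction [Rag08].

**Structure of Gaussian polynomials.** Decompositions into well-behaved pieces appear in [Kan12, DS14], and their limiting form appears in [HMP24]. Section 3 is a version of these results and of the fourth moment theorem [NP05], proved in the form we need. It uses an ultraproduct, as [ESS19] do for polynomial rings. Our main contributions are Propositions 4.2 and 5.2.

**Organization of the paper.** Section 2 collects notation, and Section 3 builds the limit space. Sections 4 and 5 prove Theorem 1.3. Section 6 proves Theorem 1.6. Section 7 proves the lower bounds and Corollary 1.5.

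## 2 Preliminaries and Notation

**Statistical queries.** A query of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. The oracle returns any number within $\tau$ of $\mathbf E\phi$ [Kea98].

**Hermite polynomials.** We write $\mathrm{He}_\alpha$ for the monic Hermite polynomial with multi-index $\alpha$, and $\mathbf{He}_j(x)$ for the Hermite tensor of order $j$. For an order-$j$ tensor $A$, let $I_j(A)=\langle A,\mathbf{He}_j(x)\rangle$. This depends only on the symmetrization of $A$. These polynomials form the $j$-th *chaos*, and $\mathbf E[I_j(A)I_j(B)]=j!\langle A,B\rangle$ when $A$ is symmetric.

Let $\mathrm{Mat}_l(A)$ be the $d^l\times d^{j-l}$ unfolding of $A$. The contraction of $l$ indices of two symmetric tensors satisfies
$$\|A\otimes_lB\|_F\le\|\mathrm{Mat}_l(A)\|_{\rm op}\|B\|_F.\tag{1}$$

For $X=I_i(A)$ and $Y=I_j(B)$ with $A,B$ symmetric, the *Wick product* is $X\diamond Y=I_{i+j}(A\otimes B)$. It is commutative and associative, and partial derivatives obey the Leibniz rule for it. The adjoint of $Y\mapsto X\diamond Y$ is $X^*=\langle A,\nabla^i\rangle$. Explicitly, $X^*Y=\frac{j!}{(j-i)!}I_{j-i}(A\otimes_iB)$ for $j\ge i$, and $X^*Y=0$ otherwise. Both operations are bounded uniformly in $d$.

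**Fact 2.1 (Product formula [NP12]).** For symmetric $A$ and $B$,
$$I_i(A)I_j(B)=\sum_{l=0}^{\min(i,j)}l!\binom il\binom jl I_{i+j-2l}(A\otimes_lB).$$

**Fact 2.2 ([NP12, CW01]).** Let $Q\neq0$ have degree at most $j$. Under the Gaussian, $\|Q\|_p\le(p-1)^{j/2}\|Q\|_2$ for $p\ge2$, and $\Pr[|Q|\le\delta\|Q\|_2]\le Cj\delta^{1/j}$. Under every log-concave distribution, $\|Q\|_2\le C_j\|Q\|_1$, where $C_j$ depends only on $j$.

**Fact 2.3 ([Tro16]).** Independent centered $d_1\times d_2$ random matrices $Z_l$ satisfy
$$\mathbf E\Big\|\sum_l Z_l\Big\|_{\rm op}^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum_l\mathbf EZ_lZ_l^\top\Big\|_{\rm op}+\Big\|\sum_l\mathbf EZ_l^\top Z_l\Big\|_{\rm op}+\mathbf E\max_l\|Z_l\|_{\rm op}^2\Big).$$

Since the features have norm one, weak convergence of profiles is the same as convergence in Wasserstein-1 distance.

## 3 Weighted Gaussian Coordinates in the Limit

Fix a nonprincipal ultrafilter on $\mathbb N$, and write $\lim_n$ for limits along it. Fix dimensions $d_n$. Consider all sequences $X=(X_n)$ of functions of $x\sim\mathcal N(0,I_{d_n})$ that are either $\Delta$-valued, or real-valued with each moment bounded in $n$.

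Every finite tuple of such sequences is tight, so it has a limit law. These laws are consistent. By Kolmogorov's extension theorem there is a probability space, the *limit space*, that carries a random variable $X$ for each sequence, with these joint laws. Continuous identities among the sequences hold almost surely there. Expectations of continuous functions of polynomial growth are the limits of the corresponding expectations.

Let $\mathcal H_j$ consist of the limits of $L_2$-bounded sequences in the $j$-th chaos. These sequences are admissible by Fact 2.2. The space $\mathcal H_j$ is an ultraproduct of Hilbert spaces, and hence is complete. The algebraic sum $\mathcal P=\bigoplus_j\mathcal H_j$ is orthogonal and closed under multiplication. The operations $\diamond$ and $*$ pass to it.

For $j\ge1$, call $X\in\mathcal H_j$ *pure* if it is orthogonal to every Wick product of two elements of positive degree. The pure elements form a closed subspace $\mathcal R_j$. If $X_n=I_j(A_n)$ with $A_n$ symmetric, then
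$$X\text{ is pure}\iff\lim_n\|\mathrm{Mat}_l(A_n)\|_{\rm op}=0\ \text{ for all }0<l<j.\tag{2}$$
Indeed, $\mathbf E[X_n\,(I_l(B)\diamond I_{j-l}(C))]=j!\,B^\top\mathrm{Mat}_l(A_n)C$, and we may take $B,C$ to be top singular vectors for each $n$.

**Lemma 3.1.** Let $X$ be pure and $Y,Z\in\mathcal P$. Then

1. $XY=X\diamond Y+X^*Y$;
2. $X^*(Y\diamond Z)=(X^*Y)\diamond Z+Y\diamond(X^*Z)$;
3. $X^*Y=\mathbf E[XY]$ if $Y$ is pure.

*Proof.* We may assume that $Y$ and $Z$ are homogeneous. Let $X$ have degree $i$, and let $A_n,B_n$ be the tensors of $X,Y$.

By (1) and (2), the terms with $0<l<i$ in Fact 2.1 vanish in the limit. The terms $l=0$ and $l=i$ are $X\diamond Y$ and $X^*Y$. This proves item 1.

For item 2, expand $\langle A_n,\nabla^i\rangle(Y_n\diamond Z_n)$ by the Leibniz rule. A term in which $l$ derivatives fall on $Y_n$ is a further contraction of $A_n\otimes_lB_n$ with a bounded tensor. It therefore vanishes in the limit when $0<l<i$.

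Item 3 is immediate if $\deg Y\le i$. Otherwise it follows from (1) and (2) applied to $B_n$. ∎

A *pure basis* $\xi$ is a union of orthonormal bases of the spaces $\mathcal R_j$. An element of $\mathcal R_j$ has *weight* $j$. A finitely supported multi-index has weight $\mathrm{wt}(\alpha)=\sum_a\alpha_a\mathrm{wt}(\xi_a)$. We write $\xi^{\diamond\alpha}$ for the corresponding Wick monomial.

**Lemma 3.2.** The elements of a pure basis are independent standard Gaussians, and $\xi^{\diamond\alpha}=\mathrm{He}_\alpha(\xi)$. The polynomials $\mathrm{He}_\alpha(\xi)$ of weight $j$ form an orthogonal basis of $\mathcal H_j$.

*Proof.* Lemma 3.1 gives
$$\xi^{\diamond(\alpha+e_a)}=\xi_a\,\xi^{\diamond\alpha}-\alpha_a\,\xi^{\diamond(\alpha-e_a)}.$$
This is the Hermite recurrence, so $\mathrm{He}_\alpha(\xi)=\xi^{\diamond\alpha}\in\mathcal H_{\mathrm{wt}(\alpha)}$. In particular, $\mathbf E\,\mathrm{He}_\alpha(\xi)=0$ for $\alpha\ne0$. Thus $\xi$ has Gaussian joint moments, and so it is Gaussian.

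By definition, $\mathcal H_j$ is the closed span of $\mathcal R_j$ and the Wick products of elements of lower degree. Since $\diamond$ is continuous and bilinear, induction on $j$ shows that the Wick monomials of weight $j$ span $\mathcal H_j$. ∎

## 4 Feature Recovery through Iterated Spectral Decomposition

**Algorithm 1** (parameters $1\le s\le m$ and $T$)

1. Start with an empty list $p$ of features.
2. For $t=1,\dots,T$:
   - Let $\Psi_t$ consist of the functions $\cos\langle\omega,(y,p(x))\rangle$ and $\sin\langle\omega,(y,p(x))\rangle$. Here $p$ is the list at the start of the round, and $\omega$ has entries in $2^{-t}\mathbb Z\cap[-t,t]$.
   - For each $\psi\in\Psi_t$, $1\le i\le s$ and $i\le j\le m$, let
   $$M=\mathrm{Mat}_i\big(\mathbf E[\psi\,\mathbf{He}_j(x)]\big)/\sqrt{j!}\,.$$
   Compute a symmetric $\widehat G$ with $\|\widehat G-MM^\top\|_{\rm op}\le1/t$. Append $I_i(B)$ to $p$ for each of its top $t$ orthonormal eigenvectors $B$ that has a positive eigenvalue. Pad with zeros so that exactly $t$ features are appended.
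3. Cut $\mathbb R$ at the multiples of $1/T$ in $[-T,T]$. This divides the range of $p$ into $J$ cells. For each cell $E$ and each $a\in\{0,1/T,\dots,1\}$, estimate $\mathbf E[\ell(a,y)\mathbf 1\{p(x)\in E\}]$ within $1/(TJ)$. Output the hypothesis that predicts the best estimated $a$ on each cell.

A run is *valid* if all estimates have the stated accuracy. The number of features, and the degree at each position of the list, do not depend on $d$ or on the instance.

Bessel's inequality gives $\|M\|_F\le1$, so the $(t+1)$-st eigenvalue of $\widehat G$ is at most $2/t$. Hence, in a valid run,
$$\|M^\top A\|^2\le(3/t)\|A\|^2\quad\text{for all $A$ orthogonal to the appended eigenvectors.}\tag{3}$$

### 4.1 Implementation

**Lemma 4.1.** For fixed $m,s,T$, a valid run can be carried out with $O(d^m)$ queries of tolerance $\tilde\Omega(d^{-m/2})$. It can also be carried out, with probability $0.99$, from $\tilde O(d^s+d^{m/2})$ samples.

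*Proof.* Step 3 needs $O(1)$ bounded expectations to constant accuracy. It remains to estimate $O(1)$ matrices $MM^\top$.

With queries, estimate each entry of $M$ within $d^{-m/2}/(3t)$. An entry involves at most $m$ coordinates, and truncating them at $O(\sqrt{\log d})$ bounds the integrand by $\mathrm{polylog}(d)$. Then $\|\widehat M-M\|_F\le1/(3t)$, and $\widehat G=\widehat M\widehat M^\top$ works.

With samples, use fresh ones for each matrix. Put $S=\psi\,\mathrm{Mat}_i(\mathbf{He}_j(x))/\sqrt{j!}$. For fixed vectors $a,b$ we have $\mathbf E(a^\top Sb)^2\le\|a\|^2\|b\|^2$. So, for a fixed matrix $B$ with $d^{j-i}$ columns and at most $d^m$ rows,
$$\|\mathbf E\,SB^\top BS^\top\|_{\rm op}\le\|B\|_F^2,\qquad\|\mathbf E\,BS^\top SB^\top\|_{\rm op}\le d^i\|B\|_{\rm op}^2 .$$
Also, $\|SB^\top\|_F^2$ is bounded by a nonnegative polynomial of degree $2j$ with mean at most $d^i\|B\|_F^2$. By Fact 2.2, its expected maximum over $N$ samples is at most $\mathrm{polylog}(N)\,d^i\|B\|_F^2$.

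Let $\widehat M$ be the mean of $N\ge d^i$ copies of $S$. Fact 2.3 gives, with $\Lambda=\mathrm{polylog}(Nd)$,
$$\mathbf E\|(\widehat M-M)B^\top\|_{\rm op}^2\le\Lambda\big(\|B\|_F^2+d^i\|B\|_{\rm op}^2\big)/N.\tag{4}$$

Take two independent estimates $\widehat M_1,\widehat M_2$. We have $\mathbf E\|\widehat M_2\|_F^2\le1+d^j/N$. By (4) with $B=I$, we also have $\mathbf E\|\widehat M_2\|_{\rm op}^2\le2+2\Lambda(d^{j-i}+d^i)/N$. Now write
$$\widehat M_1\widehat M_2^\top-MM^\top=(\widehat M_1-M)\widehat M_2^\top+M(\widehat M_2-M)^\top,$$
and apply (4) with $B=\widehat M_2$ and with $B=M$. The expected squared operator norm is $O(\Lambda^2(d^i/N+d^j/N^2))$. By Markov's inequality, the symmetric part of $\widehat M_1\widehat M_2^\top$ works for $N=\tilde O(d^s+d^{m/2})$. ∎

### 4.2 What the Algorithm Finds

Take any sequence of instances and valid runs, with $s=\min\{r,m\}$, $T_n\to\infty$ and outputs $h_n$. The limit space carries $q_1,\dots,q_k\in\mathcal H_0\oplus\dots\oplus\mathcal H_r$ and a $\Delta$-valued variable $\lambda$.

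**Proposition 4.2.** There is a pure basis, split into two parts $(v,u)$, with the following properties.

**(H)** For every Borel set $S\subseteq\mathcal Y$, and every $\alpha$ with $1\le\mathrm{wt}(\alpha)\le m$ that involves only variables of weight at most $r$,
$$\mathbf E[\lambda(S)\,\mathrm{He}_\alpha(u)\mid v]=0 .$$

**(E)** $\displaystyle\lim_n\mathrm{err}(h_n)\le R_\infty:=\inf_h\mathbf E\,\ell(h(v),\lambda)$.

*Proof.* For each position $a$, the $a$-th feature exists for all large $n$ and defines an element $p_a$ of some $\mathcal H_i$. Let $\mathcal A$ be the $\sigma$-algebra generated by all the $p_a$. For $i\le s$, let $\mathcal L_i$ be the closed span of those of degree $i$.

**Step 1: No correlation is left outside the features.** Let $i\le s$ and $i\le j\le m$. Let $X\in\mathcal H_i$ be orthogonal to $\mathcal L_i$, and let $Z\in\mathcal H_{j-i}$. We claim that
$$\mathbf E[\lambda(S)\,(X\diamond Z)\mid\mathcal A]=0\quad\text{for every Borel }S\subseteq\mathcal Y.\tag{5}$$

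Write $X_n=I_i(A_n)$ and $Z_n=I_{j-i}(C_n)$ with symmetric tensors. Fix $K$ and a vector $\omega\in\mathbb R^{K+1}$ with dyadic entries. Let $\psi$ be the cosine or sine of $\langle\omega,(y,p_1,\dots,p_K)\rangle$, and let $M_n$ be its matrix in run $n$.

This function belongs to $\Psi_t$ for all large $t$. Since $X\perp\mathcal L_i$, the inner product of $A_n$ with each eigenvector appended for it in round $t$ tends to zero. So (3) gives
$$\lim_n\|M_n^\top A_n\|^2\le(3/t)\lim_n\|A_n\|^2 .$$
The left side does not depend on $t$, so it is zero. Therefore $\mathbf E[\psi\,(X_n\diamond Z_n)]=\sqrt{j!}\,A_n^\top M_nC_n$ tends to zero.

Thus the finite signed measure
$$S\times E\mapsto\mathbf E\big[\lambda(S)\,\mathbf 1_E(p_1,\dots,p_K)\,(X\diamond Z)\big]$$
has a Fourier transform that vanishes on a dense set. The measure is zero for every $K$, which proves (5). Taking $S=\mathcal Y$ gives
$$\mathbf E[X\diamond Z\mid\mathcal A]=0.\tag{6}$$

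**Step 2: The features generate a set of coordinates.** Let $v$ be a union of orthonormal bases of $\mathcal R_i\cap\mathcal L_i$ for $i\le s$. Complete it to a pure basis $(v,u)$. Each element of $v$ is $\mathcal A$-measurable. We show by induction on $i\le s$ that $\mathcal L_i$ lies in the closed span of the polynomials $\mathrm{He}_\alpha(v)$.

Let $Y\in\mathcal L_i$, and expand it in the basis of Lemma 3.2. Consider a basis monomial with at least two factors, one of which is a variable $X$ in $u$. Then $X$ has weight $l<i$, and the monomial equals $X\diamond Z$ for some $Z\in\mathcal H_{i-l}$. The induction hypothesis gives $X\perp\mathcal L_l$. Since $Y$ is $\mathcal A$-measurable, (6) shows that this monomial does not occur in $Y$.

Hence $Y=Y_0+Y_1$, where $Y_0\in\mathcal R_i$ and $Y_1$ lies in the closed span of the $\mathrm{He}_\alpha(v)$. It follows that $Y_0$ is $\mathcal A$-measurable. So is its component orthogonal to $\mathcal L_i$, and that component vanishes by (6) with $Z=1$. Thus $Y_0\in\mathcal R_i\cap\mathcal L_i$, which completes the induction.

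Consequently $\mathcal A=\sigma(v)$ up to null sets, and every variable in $u$ of weight $i\le s$ is orthogonal to $\mathcal L_i$. Every variable occurring in a multi-index of (H) has weight at most $\min\{r,m\}=s$. So (H) follows from (5).

**Step 3: The error.** Let $\pi:\mathbb R^K\to[0,1]$ be continuous with compact support. The hypotheses considered in the last step of the algorithm approximate $\pi(p_1,\dots,p_K)$ uniformly as $T_n\to\infty$. The output is within $2/T_n$ of the best of them. Hence
$$\lim_n\mathrm{err}(h_n)\le\mathbf E\,\ell(\pi(p_1,\dots,p_K),\lambda).$$
These functions are $L_1$-dense among the $\mathcal A$-measurable hypotheses, which proves (E). ∎

## 5 Reduction to a Hidden Linear Subspace

We first show that approximate moment matching can be made exact at a cost independent of the dimension. The lemma is an analogue of results on closeness to $k$-wise uniformity [OZ18].

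**Lemma 5.1 (Moment correction).** Let $\nu$ be a log-concave distribution with a density, and let $\mathcal Y_0$ be finite. Let $F(z,w)=(F_y(z,w))_{y\in\mathcal Y_0}$ be a measurable probability vector. Put
$$\sigma(z)=\max_y\sup\big\{\mathbf E_{w\sim\nu}[F_y(z,w)Q(w)]:\deg Q\le m,\ \mathbf E_\nu Q=0,\ \mathbf E_\nu Q^2\le1\big\}.$$
There is a measurable probability vector $F'$ whose corresponding quantity is identically zero, such that $\sum_y|F'_y-F_y|\le C_m|\mathcal Y_0|\,\sigma(z)$ pointwise. The constant $C_m$ depends only on $m$.

*Proof.* Let $\Phi$ be an orthonormal basis of the centered polynomials of degree at most $m$. The convex set $\{\mathbf E_\nu[b\Phi]:|b|\le1\}$ has support function $\mathbf E|\langle\theta,\Phi\rangle|\ge c_m\|\theta\|$, by Fact 2.2. So finitely many of its points have a convex hull that contains the ball of radius $c_m/2$.

Taking scaled convex combinations of these, we can choose $b_y(z,w)$ measurably with
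$$\mathbf E_\nu[b_y\Phi]=\mathbf E_\nu[F_y\Phi],\qquad|b_y|\le2\sigma(z)/c_m .$$
We have $\sum_y\mathbf E_\nu[F_y\Phi]=0$. Subtracting from each $b_y$ their average over $y$ therefore preserves the identity, and gives $\sum_yb_y=0$ and $|b_y|\le\beta:=4\sigma(z)/c_m$. Now take
$$F'_y=\frac{F_y-b_y+\beta}{1+|\mathcal Y_0|\beta}.\qquad∎$$

**Proposition 5.2.** In the setting of Proposition 4.2, let $\Pi_\infty$ be the law of $(q,\lambda)$. For every $\epsilon>0$ there is an $m$-hidden instance with profile within $\epsilon$ of $\Pi_\infty$ and floor at least $R_\infty-\epsilon$.

*Proof.* We make four changes. Each moves the profile, and lowers the best error achievable from the visible variables, by an arbitrarily small amount.

**Step 1: Finitely many labels and variables.** Round the label to a fine finite net $\mathcal Y_0\subseteq\mathcal Y$. This replaces $\lambda$ by a random probability vector $\lambda^0$, and (H) still holds.

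Truncate the expansion of each $q_i$ to finitely many terms and normalize it. This gives polynomials $Q_i(z,u')$ of weighted degree at most $r$. Here $z\subseteq v$ and $u'\subseteq u$ are finite sets of variables of weight at most $r$.

Let $u_0$ be a new independent standard Gaussian, and give it weight $m+1$. Using $u_0$ to sample from the conditional law of $\lambda^0$, we obtain a measurable $F$ such that $(z,u',F(z,u',u_0))$ has the law of $(z,u',\lambda^0)$. Write $\zeta=(u',u_0)$, with weights $j_1,\dots,j_b$. A multi-index of weight at most $m$ cannot involve $u_0$. So (H) gives, for almost every $z$,
$$\mathbf E_\zeta[F(z,\zeta)\mathrm{He}_\alpha(\zeta)]=0\qquad\text{whenever }1\le\mathrm{wt}(\alpha)\le m.\tag{7}$$
Since $z$ is part of $v$, predicting from $z$ has error at least $R_\infty$, up to the rounding.

**Step 2: Smoothing.** Replace $F(z,\zeta)$ by $\mathbf E_{\zeta'}F(z,\rho\zeta+\sqrt{1-\rho^2}\,\zeta')$, where $\zeta'$ is standard Gaussian and $\rho<1$ is close to one. The change is small in $L_1$. It preserves (7) and makes $F$ continuous in $\zeta$.

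**Step 3: Realizing the weights.** Let $w=(w_{a,l})$, for $a\le b$ and $l\le L$, be standard Gaussian. Put
$$\zeta^L_a(w)=\frac1{\sqrt{L\,j_a!}}\sum_{l=1}^L\mathrm{He}_{j_a}(w_{a,l}).$$
Use the features $Q_i(z,\zeta^L(w))$ and the label law $F(z,\zeta^L(w))$. The features have degree at most $r$ in $(z,w)$.

By the central limit theorem, $\zeta^L\to\zeta$ in law and in all moments. Dominated convergence over $z$ shows that the profile and the best error from $z$ converge to those of Step 2. The norms of the features tend to one, so we may normalize them.

We claim that for almost every $z$, the projection $Y_L$ of $F_y(z,\zeta^L(w))$ onto the $j$-th chaos tends to zero for $1\le j\le m$. Apply Section 3 to sequences indexed by $L$. The nontrivial unfoldings of the tensor of $\zeta_a^L$ have norm at most $L^{-1/2}$. So the limits $\zeta_a$ are orthonormal pure elements of weights $j_a$. By Lemma 3.2 and (7), $F_y(z,\zeta)$ is orthogonal to $\mathcal H_j$. Hence
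$$\lim_L\|Y_L\|_2^2=\mathbf E[F_y(z,\zeta)\,Y]=0 .$$
This holds for every nonprincipal ultrafilter, so it holds as an ordinary limit.

**Step 4: Exact matching.** By the claim and dominated convergence, the quantity $\mathbf E_z\sigma(z)$ of Lemma 5.1 tends to zero as $L\to\infty$. Fix a large $L$ and apply the lemma with $\nu$ Gaussian. Its constant does not depend on $L$, so the change is small. The result is $m$-hidden for the splitting $(z,w)$. ∎

**Proof of Theorem 1.3.** The resources are given by Lemma 4.1, and the linear algebra takes time $O(d^{Cm})$. Suppose that the error bound fails for arbitrarily large $T$. Then there are instances with profiles $\Pi_n$, and valid runs with $T_n\to\infty$, such that
$$\mathrm{err}(h_n)>\mathrm{val}_m(\Pi_n,\epsilon)+\epsilon .$$
Propositions 4.2 and 5.2 give an $m$-hidden instance within $\epsilon/2$ of $\Pi_\infty$ whose floor is at least $\lim_n\mathrm{err}(h_n)-\epsilon/2$. Since $\lim_n\Pi_n=\Pi_\infty$,
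$$\lim_n\mathrm{val}_m(\Pi_n,\epsilon)\ge\lim_n\mathrm{err}(h_n)-\epsilon/2 .$$
This is a contradiction. ∎

## 6 The Leap Exponent of Intersections

To bound a leap exponent, it suffices to prove a qualitative statement in the limit space.

**Lemma 6.1.** Let $m\ge1$. Suppose that whenever $(q,\lambda)$ has its law in the closure of $\mathcal M$, property (H) forces $\lambda$ to be a function of $v$. Then $m^*(\mathcal M)\le m$.

*Proof.* Otherwise there are $m$-hidden instances approaching $\mathcal M$ whose gaps are bounded away from zero. Run Algorithm 1 on the $n$-th instance with $T_n=n$ and exact expectations.

If the current features depend only on $z$, then every entry of $M$ that involves a coordinate of $w$ vanishes, by moment matching. So the new features also depend only on $z$. Thus $\mathrm{err}(h_n)$ is at least the floor. On the other hand, (E) and the hypothesis give
$$\lim_n\mathrm{err}(h_n)\le\mathbf E\min_a\ell(a,\lambda)=\lim_n\mathrm{opt}(\Pi_n),$$
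a contradiction. ∎

For classification we identify $\lambda$ with $\lambda(\{1\})$. By Fact 2.2, a nonzero element of $\mathcal P$ is almost surely nonzero. In particular, a limit of intersection profiles satisfies $\lambda=f:=\mathbf 1\{q_1\ge0,\dots,q_k\ge0\}$ almost surely. The function $f$ depends on countably many variables, all of weight at most $r$.

### 6.1 General Intersections

We handle repeated roots by unique factorization.

**Fact 6.2 ([ESS19, Section 2]).** Let $R$ be a nonnegatively graded commutative algebra over a field of characteristic zero, with $R_0$ equal to that field. Suppose every nonzero homogeneous element of positive degree has a nonzero image under some homogeneous derivation of negative degree. Then $R$ is a polynomial ring on a set of homogeneous generators.

This applies to $(\mathcal P,\diamond)$. By Lemma 3.2, a nonzero $Y\in\mathcal H_j$ with $j\ge1$ correlates with some $X\diamond Z$, where $X$ is pure. So $X^*Y\ne0$, and $X^*$ is a derivation by Lemma 3.1.

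Ordinary products agree with Wick products up to terms of lower degree. Hence the same generators freely generate $\mathcal P$ under ordinary multiplication. So $\mathcal P$ is a unique factorization domain in which degrees add.

**Proof of Theorem 1.6(1).** Removing square factors from $q_i$ does not change its sign almost surely, and does not raise its degree. So assume that each $q_i$ is square-free.

Suppose (H) holds with $m=kr$, but $f$ is not a function of $v$. By the Efron–Stein inequality, resampling some variable $\xi$ in $u$ changes $f$ with positive probability. We have $\mathcal P=\mathcal P'[\xi]$, where $\mathcal P'$ consists of the elements that do not involve $\xi$. By Gauss's lemma, each $q_i$ that involves $\xi$ has a nonzero discriminant in $\mathcal P'$. So, almost surely over the other variables, every $q_i$ has only simple roots as a polynomial in $\xi$.

Choose a minimal set $J\subseteq[k]$ such that, almost surely, every jump of $f$ along $\xi$ is a root of $Q=\prod_{i\in J}q_i$. The set $J$ is nonempty. By minimality, with positive probability some jump is a root of exactly one factor, and hence is a simple root of $Q$.

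Near a jump $a$, we have $Q>0$ on the side where $f=1$. So the signed jump $\Delta f(a)$ satisfies $\Delta f(a)\,\partial_\xi Q(a)\ge0$, with strict inequality at a simple root. Let $\varphi$ be the Gaussian density. Integration by parts gives
$$\mathbf E\big[f\cdot(\xi\partial_\xi-\partial_\xi^2)Q\big]=\mathbf E\sum_{\text{jumps }a}\Delta f(a)\,\partial_\xi Q(a)\,\varphi(a)>0 .$$

The operator $\xi\partial_\xi-\partial_\xi^2$ multiplies $\mathrm{He}_e(\xi)$ by $e$. So $(\xi\partial_\xi-\partial_\xi^2)Q$ is an $L_2$-convergent combination of terms $\mathrm{He}_\beta(v)\mathrm{He}_\alpha(u)$ with $1\le\mathrm{wt}(\alpha)\le kr$, in variables of weight at most $r$. By (H), the expectation is zero. This contradiction and Lemma 6.1 give $m^*\le kr$.

For the reverse inequality we use the construction of [DKMRT26]. Let $r$ be even, and let $Q$ minimize the Gaussian $L_1$ norm among monic univariate polynomials of degree $kr$. First-order optimality makes $\mathrm{sign}(Q)$ orthogonal to every polynomial of lower degree.

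The set $\{Q<0\}$ is a union of at most $kr/2$ bounded intervals, and one inequality of degree $r$ can exclude any $r/2$ of them. So $\mathbf 1\{Q(w)\ge0\}$ is an intersection of $k$ PTFs of degree at most $r$. It is $(kr-1)$-hidden, with $z$ empty and gap $1/2$. ∎

### 6.2 Convex Intersections

The argument extends Vempala's observation [Vem10] that restricting a Gaussian to a convex set is visible in its first two moments.

**Proof of Theorem 1.6(2).** Diagonalization shows that a concave quadratic of norm one satisfies $\mathbf E e^{\theta q_i}\le e^{\theta+\theta^2/2}$ for all $\theta\ge0$. By Fatou's lemma, this persists in the limit.

There, $q_i$ is an affine function of the basis plus a centered quadratic form in the variables of weight one. Suppose this form were positive in some direction. Conditioning on that direction and applying Jensen's inequality would give $\mathbf E e^{\theta q_i}=\infty$ for large $\theta$. So the form is negative semidefinite.

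Enumerate the variables on which the $q_i$ depend. The conditional expectations $q_i^L$ of $q_i$ on the first $L$ variables are then concave. They converge to $q_i$ almost surely. So the log-concave functions $\mathbf 1\{q_1^L\ge0,\dots,q_k^L\ge0\}$ converge to $f$ in $L_1$.

Assume (H) with $m=4$. Let $\xi$ be a unit linear combination of finitely many variables in $u$ of weight at most two, and put $G(v,\xi)=\mathbf E[f\mid v,\xi]$. Marginals of log-concave functions are log-concave [Pré73]. So, for almost every $v$, the function $G(v,\cdot)$ is an almost everywhere limit of log-concave functions. Its superlevel sets are therefore intervals, up to null sets.

The polynomials $\xi$ and $\xi^2-1$ involve only weights between one and four. By (H), $G(v,\cdot)-\mathbf E[f\mid v]$ is orthogonal to all polynomials in $\xi$ of degree at most two. It is positive on an interval and nonpositive elsewhere, so its product with some nonzero such polynomial is nonnegative. Hence it vanishes.

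Thus $f-\mathbf E[f\mid v]$ is orthogonal to $B(v)e^{i\theta\xi}$ for every bounded $B$, every real $\theta$ and every such $\xi$. These functions span a dense subspace of the square-integrable functions of $v$ and the variables of weight at most two. So $f=\mathbf E[f\mid v]$, and Lemma 6.1 applies. ∎

## 7 Statistical Query Lower Bound

A randomly rotated hidden instance can leak information to queries of tolerance about $d^{-(m+1)/4}$, through $\|x\|$. To reach the exponent $(m+1)/2$, we make the moments match on every sphere.

**Fact 7.1.** Let $D\ge3$, and let $U$ be uniform in $SO(D)$. The spherical harmonics of degree $l\ge1$ have dimension $N_l\ge(D/2l)^l$, and $N_l$ increases with $l$. For two such harmonics $\phi$ and $G$,
$$\mathbf E_U\langle\phi,G\circ U\rangle^2=\|\phi\|_2^2\|G\|_2^2/N_l .$$
If $l\le D-2$ and $p\ge2$, every linear combination $\delta(U)$ of such inner products satisfies $\|\delta\|_p\le p^{2l}\|\delta\|_2$.

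The identity is Schur orthogonality. For the inequality, $SO(D)$ with the Hilbert–Schmidt metric has Ricci curvature $(D-2)/4$ [Mec19], and $\delta$ is a Laplace eigenfunction with eigenvalue $l(l+D-2)/2$. Hypercontractivity of the heat semigroup [BE85] then gives the factor $(p-1)^{l(l+D-2)/(D-2)}$.

**Proof of Theorem 1.4.** Fix an $m$-hidden instance on $\mathbb R^a\times\mathbb R^b$ whose profile is at distance less than $\epsilon$ from $\Pi$ and whose floor exceeds $R$. Let $q(z,w)$ be its features, and let $F(z,w)$ be its label law on a finite set $\mathcal Y_0$.

**The hard family.** Put $D=d-a$. Write $x=(z,x')$ and $\theta=\sqrt D\,x'/\|x'\|$. For large $D$, the law $\nu_D$ of the first $b$ coordinates $\theta_{[b]}$ is log-concave, with density proportional to $(1-\|w\|^2/D)_+^{(D-b-2)/2}$. It converges to $\mathcal N(0,I_b)$ in total variation and in all moments. So the quantity $\mathbf E_z\sigma(z)$ of Lemma 5.1, taken for $\nu_D$, tends to zero. Let $F'$ be the corrected label law.

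For $U\in SO(D)$, let $\mathcal I_U$ have features $q(z,(Ux')_{[b]})$ and label law $F'(z,(U\theta)_{[b]})$. Its profile does not depend on $U$, and converges to that of the hidden instance as $d\to\infty$. To see this, approximate $F$ in $L_1$ by Lipschitz functions, and use the total variation convergence together with $\theta_{[b]}-x'_{[b]}\to0$ in probability. So $\mathcal I_U$ is within $\epsilon$ of $\Pi$ for large $d$.

Let $\mathcal I_0$ have label law $\bar F(z)=\mathbf E_{w\sim\nu_D}F'(z,w)$. Under $\mathcal I_0$, every hypothesis has error at least the floor minus $o(1)$.

**One query.** Put $G_y(z,\theta)=F'_y(z,\theta_{[b]})-\bar F_y(z)$. The conditional expectation of a polynomial in $\theta$ given $\theta_{[b]}$ is a polynomial of no larger degree. Hence $G_y(z,\cdot)$ has no spherical harmonics of degree at most $m$.

For a query $\phi$, let $\phi_y(z,\theta)$ be its average over $\|x'\|$ at label $y$. The difference between its expectations under $\mathcal I_U$ and $\mathcal I_0$ is
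$$\delta(U)=\sum_y\mathbf E_z\langle\phi_y(z,\cdot),G_y(z,U\cdot)\rangle=\sum_{l>m}\delta_l(U),$$
where $\delta_l$ is the contribution of degree $l$. By Fact 7.1 and Cauchy–Schwarz, $\|\delta_l\|_2\le c_lN_l^{-1/2}$ for numbers $c_l\ge0$ with $\sum_lc_l\le|\mathcal Y_0|$.

Let $\tau=d^{-(m+1)/2+\kappa}$, $c=\kappa/(10(m+1))$ and $L=\lceil d^{2c}\rceil$. For large $d$,
$$\Big\|\sum_{m<l\le L}\delta_l\Big\|_L\le|\mathcal Y_0|\Big(\frac{2L^5}D\Big)^{\frac{m+1}2}\le\frac\tau4,\qquad
\Big\|\sum_{l>L}\delta_l\Big\|_2\le|\mathcal Y_0|\Big(\frac{2L}D\Big)^{L/2}.$$
Markov's inequality gives $\Pr_U[|\delta(U)|>\tau]\le2^{1-L}$.

**All queries.** Fix the coins of an algorithm that makes at most $2^{d^c}$ queries of tolerance at least $\tau$. Answer each query with its expectation under $\mathcal I_0$. Treat the loss $\ell(h(x),y)$ of the output as one more query.

With probability $1-o(1)$ over $U$, all of these have $|\delta(U)|\le\tau$. In that case the answers are legal for $\mathcal I_U$, and the error on $\mathcal I_U$ is at least the floor minus $o(1)$, which exceeds $R$. Averaging over the coins gives a $U$ on which the algorithm succeeds with probability $o(1)$. ∎

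The same hidden instances give the standard evidence that the term $d^{m/2}$ in the sample bound is optimal. We use the notion of samplewise degree from [BBHLS21].

**Proposition 7.2 (Low-degree bound).** Fix an $m$-hidden instance with label law $F$, and fix $\kappa>0$. Consider testing, from $N\le d^{(m+1)/2-\kappa}$ samples, the label law $F(z,(Ux')_{[b]})$ with random $U$ against the null law $\bar F(z)=\mathbf E_wF(z,w)$. For some $c>0$, the projection of the likelihood ratio onto sums of functions of at most $d^c$ samples has norm $1+o(1)$.

A learner whose error is below the floor by a constant solves this testing problem, by validating its output.

*Proof.* Let $\Gamma$ be the inner product, under the null, of the centered one-sample likelihood ratios for independent $U,U'$. Let $\rho$ be the operator norm of the top left $b\times b$ block of $UU'^\top$.

The function $F_y(z,\cdot)$ has variance at most $\bar F_y(z)$ and no Hermite terms of degree $1,\dots,m$. So Mehler's formula gives $|\Gamma|\le|\mathcal Y_0|\rho^{m+1}$. Also $\|\rho\|_p\le Cb\sqrt{p/D}$ for $p\ge1$. The squared norm of the projection is therefore
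$$\sum_{j\le d^c}\binom Nj\mathbf E\,\Gamma^j\le1+\sum_{j\ge1}\Big(O(N)\,d^{-(1-c)(m+1)/2}\Big)^j=1+o(1)$$
for small enough $c$. ∎

**Proof of Corollary 1.5.** The function $\mathrm{opt}(\Pi)$ is 1-Lipschitz.

For item 1, choose $\eta\le\epsilon/3$ such that the $m^*$-hidden instances within $2\eta$ of $\mathcal M$ have gap at most $\epsilon/3$. If $\Pi$ is within $\eta$ of $\mathcal M$, then $\mathrm{val}_{m^*}(\Pi,\eta)\le\mathrm{opt}(\Pi)+2\epsilon/3$. Apply Theorem 1.3 with accuracy $\eta$.

For item 2, there is $\epsilon_0>0$ such that $m$-hidden instances with gap at least $3\epsilon_0$ come arbitrarily close to $\mathcal M$. Take one within $\eta/2$ of $\mathcal M$, with profile $\Pi$. Apply Theorem 1.4 with radius $\min\{\eta/2,\epsilon_0\}$ and $R=\mathrm{opt}(\Pi)+2\epsilon_0$. ∎

## References

[BBHLS21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.

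[BE85] D. Bakry, M. Émery. Diffusions hypercontractives. Séminaire de Probabilités XIX, 1985.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[DH21] R. Dudeja, D. Hsu. Statistical query lower bounds for tensor PCA. JMLR, 2021.

[DIKR25] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. NeurIPS 2025.

[DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. FOCS 2025.

[DKMRT26] I. Diakonikolas, D. Kane, M. Ma, L. Ren, T. Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

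[DLB25] A. Damian, J. Lee, J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. NeurIPS 2025.

[DPZK25] Y. Dandi, L. Pesce, L. Zdeborová, F. Krzakala. The computational advantage of depth: learning high-dimensional hierarchical functions with gradient descent. arXiv:2502.13961.

[DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.

[ESS19] D. Erman, S. Sam, A. Snowden. Big polynomial rings and Stillman's conjecture. Invent. Math., 2019.

[FWNL25] H. Fu, Z. Wang, E. Nichani, J. Lee. Learning hierarchical polynomials of multiple nonlinear features. ICLR 2025.

[HMP24] R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

[JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. 2025.

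[Kan12] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[LM26] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[NDL23] E. Nichani, A. Damian, J. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS 2023.

[NP05] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab., 2005.

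[NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

[OZ18] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. RANDOM 2018.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[TDPK26] H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

[Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

[Vem10] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS 2010.

[WNL24] Z. Wang, E. Nichani, J. Lee. Learning hierarchical polynomials with three-layer neural networks. ICLR 2024.
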